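# Exact consistency conditions for the eJAB Bayes factor: Growing dimension, detection boundaries, and type I errors under continued sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized Jeffreys's approximate objective Bayes factor ($\mathit{eJAB}$) converts a $p$-value, a sample size $n$, and a test dimension $q$ into a measure of evidence. Velidi et al. gave sufficient conditions for its model-selection consistency when $q$ is fixed. We give a necessary and sufficient condition that holds for arbitrary $p$-values and arbitrary growth of $q$. For asymptotically uniform $p$-values, null consistency holds exactly when $q=o(\ln^2n)$, and a simple adjustment removes this restriction. For $F$-tests whose errors have $2r$ moments, $1\le r<2$, the exact range over all designs is $q=O(\ln^rn)$. We also find sharp detection boundaries for $F$-tests and rank tests. Finally, we characterize almost-sure consistency for nested score tests by an integral test. When $q=\lfloor c\ln^2n/\ln\ln n\rfloor$, it holds if and only if $c<1/16$.

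---

Published studies often report a $p$-value without the underlying data, which makes Bayes factors computed from summaries useful. Velidi et al. [1] proposed $\mathit{eJAB}$ for this purpose, extending the scalar approximation discussed in [2]. Their main theorem fixes $q$ and derives consistency in probability from two conditions:

- **R1**: $p\overset{D}{\to}\operatorname{Unif}(0,1)$ under $\mathcal H_0$;
- **R2**: $-\sqrt n\,p\ln p\overset{P}{\to}0$ under $\mathcal H_1$.

They check **R2** by simulation. Their theorem leaves open which conditions are necessary, how large $q$ may be, and whether the evidence settles along a single growing dataset.

Several neighboring questions have been studied. Johnson [3] treats the consistency of Bayes factors based on test statistics, which Held et al. [4] connect to $g$-priors. Bickel [5] and Aust et al. [6] examine the small-sample correction and the accuracy of the scalar approximation. In fixed dimension, the $\sqrt{\ln n/n}$ scale of Bayesian rejection boundaries is classical [7] and has recently been revisited [8]. Growing dimension has been considered for data-based Bayes factors in normal linear models [9, 10].

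Unlike [9, 10], our main theorem assumes no sampling model. Unlike [1], it is an equivalence, and its constants do not depend on $q$. Our almost-sure result is a relative of the Kolmogorov–Dvoretzky–Erdős test [11] and its extension to chi-squared processes [12]. Those tests keep the degrees of freedom fixed, whereas ours allows them to grow irregularly.

We make three contributions. First, we replace **R1** and **R2** by one exact criterion and determine the dimensions in which the theorem of [1] remains true. Second, we prove sharp detection boundaries for parametric and nonparametric tests, including an exact trade-off between error moments and dimension. Third, we determine when continued sampling produces arbitrarily strong evidence against a true null.

## 1 Methodology

Write $f_q$, $F_q$, and $\bar F_q=1-F_q$ for the density, distribution function, and upper tail of $\chi^2_q$. The symbols $c$ and $C$ denote positive constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$.

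**Definition 1.1.** For real $n>1$, integer $q\ge1$, and $p\in[0,1]$, set
$$L=\ln n,\qquad t=\frac{L}{1-n^{-1/q}},\qquad d=t-q,\qquad W=\bar F_q^{-1}(p).$$
The Bayes factor of [1] is $\mathit{eJAB}_{01}=\sqrt n\exp\{-(1-n^{-1/q})W/2\}$, so that
$$2\ln\mathit{eJAB}_{01}=L(1-W/t).\tag{1}$$
We define the elementary quantities
$$b=\frac{\sqrt q}{\sqrt q+L}\Big(\frac tq\Big)^{q/2}e^{-d/2},\qquad G=\frac{\operatorname{logit}p-\ln b}{1+q/L^2},$$
where $\operatorname{logit}p=\ln\{p/(1-p)\}\in[-\infty,\infty]$.

With $x=L/(2q)$, we have $2d/L=1+\coth x-1/x$. Since $0<\coth x-1/x<\min(1,x/3)$,
$$\frac L2<d<\min\Big\{L,\ \frac L2+\frac{L^2}{12q}\Big\}.\tag{2}$$
The inequalities $0\le d-q\ln(1+d/q)\le\min\{d,d^2/(2q)\}$ then give
$$\frac{\sqrt q}{\sqrt q+L}\exp\Big\{-\min\Big(\frac L2,\frac{L^2}{4q}\Big)\Big\}\le b\le\frac{\sqrt q}{\sqrt q+L}.\tag{3}$$
In particular, $b\ge n^{-1/2}/(1+L)$ for every $q$.

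**Lemma 1.2.** *Let $h(w)=\sqrt q+|w-q|$. The following hold with absolute constants.*

1. *$F_q(q)\asymp\bar F_q(q)\asymp1$, and $wf_q(w)/\{F_q(w)\bar F_q(w)\}\asymp h(w)$ for all $w>0$.*
2. *$\bar F_q(w)\asymp\sqrt q\,h(w)^{-1}(w/q)^{q/2}e^{-(w-q)/2}$ for $w\ge q$.*
3. *$\bar F_q(q+v\sqrt{2q})\asymp v^{-1}e^{-v^2/2}$ for $1\le v\le q^{1/6}$.*

Uniform tail bounds of this kind are known [13, 14]. Appendix A proves the form used here.

**Theorem 1.3.** *Along any sequence of triples $(n,q,p)$ with $n\to\infty$,*
$$\mathit{eJAB}_{01}\to\infty\iff G\to\infty,\qquad\qquad \mathit{eJAB}_{01}\to0\iff G\to-\infty.$$
*For random triples, both equivalences hold when all limits are taken in probability, and also when all are taken almost surely. Thus $\mathit{eJAB}$ is model-selection consistent if and only if $G\to\infty$ under $\mathcal H_0$ and $G\to-\infty$ under $\mathcal H_1$.*

*Proof.* Put $y=2\ln\mathit{eJAB}_{01}$ and $\omega=\sqrt q/L$. By (1), $W=t(1-y/L)$. Define
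$$\Lambda=\operatorname{logit}p-\operatorname{logit}\bar F_q(t)=\int_{t(1-y/L)}^{t}\frac{f_q(w)}{F_q(w)\bar F_q(w)}\,dw.$$
This is an increasing function of $y$ that vanishes at zero. Lemma 1.2 and (2) give $\bar F_q(t)\asymp b$ and $F_q(t)\asymp1$. Hence
$$|G-\Lambda/(1+\omega^2)|\le C.$$

Suppose $|y|\le L/2$. The interval of integration has length $t|y|/L$, and $w\asymp t$ throughout it. By equivalence of norms on affine functions, the mean of $|w-q|$ over the interval is comparable to $d+t|y|/L$. Since $d\asymp L$ and $t\asymp q+L$, Lemma 1.2(1) yields
$$|\Lambda|\asymp\frac{|y|}{L}\Big\{\sqrt q+L+\frac{(q+L)|y|}{L}\Big\}\asymp|y|\,(1+\omega+\omega^2|y|).$$

At $|y|=M$ with $1\le M\le L/2$, it follows that $cM\le|\Lambda|/(1+\omega^2)\le CM^2$. By monotonicity, for either choice of sign,
$$\pm y\ge M\ \Longrightarrow\ \pm G\ge cM-C,\qquad\qquad \pm y\le M\ \Longrightarrow\ \pm G\le CM^2.$$
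These deterministic implications also hold at $p\in\{0,1\}$. Their constants are absolute, and each fixed $M\ge1$ is admissible for large $n$. They therefore prove the equivalences in each mode of convergence. ∎

From now on, $q=q_n$ is deterministic. Let **R2′** denote **R2** together with $p\overset{P}{\to}0$ (see Remark 1.5).

**Corollary 1.4.** *With limits taken in probability, the following hold.*

*(a) If $q=o(L^2)$, then $\mathit{eJAB}_{01}$ tends to $\infty$, or to $0$, if and only if $p/b$ does. For fixed $q$, one may replace $p/b$ by $\sqrt n\,p\,L^{1-q/2}$.*

*(b) Under **R1**, $\mathit{eJAB}_{01}\to\infty$ if and only if $q=o(L^2)$. If instead $q/L^2\to\kappa\in(0,\infty]$, then*
$$\ln\mathit{eJAB}_{01}\overset{D}{\to}\mathcal N\Big(\frac1{4\kappa},\frac1{2\kappa}\Big).$$

*(c) Every sequence of $p$-values satisfying **R2′** has $\mathit{eJAB}_{01}\to0$ if and only if $q=o(L^3)$.*

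*(d) Compute $\mathit{eJAB}$ with $n$ replaced by $n^*=\max\{n,e^{\sqrt{q\ln n}}\}$. The result equals $\mathit{eJAB}$ when $q\le\ln n$, and it is consistent under **R1** and **R2′** for every sequence $q_n$.*

*Proof.* (a) Here $1+q/L^2\to1$, and $b\to0$ by (3). Thus $p/\{(1-p)b\}$ tends to $\infty$ or $0$ exactly when $p/b$ does. For fixed $q$, we have $t=L+o(1)$, so $b$ is of order $n^{-1/2}L^{q/2-1}$.

(b) Sufficiency follows from (a). Suppose $q/L^2\to\kappa>0$. Then $t\sim q$ and $d\sim L/2$. The standardized chi-squared quantile functions converge locally uniformly to the normal one, so **R1** gives $(W-q)/\sqrt{2q}\overset{D}{\to}\mathcal N(0,1)$. The limit law follows from
$$\ln\mathit{eJAB}_{01}=\frac{L}{2t}\{d-(W-q)\}.$$
Applying it along a subsequence proves necessity.

(c) Under **R2′**, $p\le n^{-1/2}$ with probability tending to one, and therefore $\sqrt n\,Lp\to0$. By (3), $p/b\to0$, so $G\to-\infty$ along the indices with $q\le L^2$. For $q>L^2$, we have $b\asymp1$, so $G\le-cL^3/q$ with probability tending to one. Conversely, $p=1/n$ satisfies **R2′** and leaves $G$ bounded along any subsequence with $q\ge cL^3$.

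(d) Since $q/\ln^2n^*\le1/L$, part (a) applies with $n^*$ and its associated value $b^*$, and $b^*\to0$. For $q\le L$, we have $b^*=b$. For $q>L$, (3) gives $b^*\ge n^{-1/4}/(1+\sqrt L)$. Hence $p/b^*\to\infty$ under **R1** and $p/b^*\to0$ under **R2′**. ∎

**Remark 1.5.** The proof in [1] uses $p\to0$, which **R2** does not imply. A one-sided $z$-test with a fixed effect in the opposite direction satisfies **R2**, yet $p\to1$ and $\mathit{eJAB}_{01}\to\infty$. For fixed $q$, part (a) weakens **R2′** by the factor $L^{q/2}$. It also covers conservative and discrete $p$-values, for which **R1** can fail.

**Remark 1.6.** The test-based Bayes factor of [3, 4] is $(1+g)^{-q/2}\exp[gW/\{2(1+g)\}]$. It equals $1/\mathit{eJAB}_{01}$ when $n=(1+g)^q$. Because $n$ may be real, Theorem 1.3 covers every choice of $g$ with $q\ln(1+g)\to\infty$. The adjustment in part (d) is a change of prior scale within this family.

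## 2 Verifying the Criterion for Common Tests

For a test with noncentrality $\lambda=\lambda_n$, we say that $\mathit{eJAB}$ has the *sharp boundary* if
$$\mathit{eJAB}_{01}\overset{P}{\to}\begin{cases}\infty&\text{when }\limsup\lambda/d<1,\\0&\text{when }\liminf\lambda/d>1.\end{cases}$$
The first case includes $\mathcal H_0$. Note that $d\sim L$ when $q=o(L)$, whereas $d\sim L/2$ when $q/L\to\infty$.

**Lemma 2.1.** *Let $q=o(L^2)$ and $\sqrt T=\|\mu+Z\|+O_p(1)$, where $\mu$ is deterministic and $\lambda=\|\mu\|^2$. Suppose $\mathbb EZ=0$, $\operatorname{Cov}Z\preceq I$, and $\|Z\|^2=q+o_p(L)$. Then*
$$T=q+\lambda+o_p(L+\lambda).\tag{4}$$
*Whenever $q=o(L^2)$ and (4) holds, $\mathit{eJAB}$ has the sharp boundary for $p=\bar F_q(T)$. The same is true if $p$ is the upper tail of the $F(q,\nu)$ distribution at $T/q$, with $\nu\ge n/2$.*

*Proof.* The cross term $2\mu^\top Z$ has variance at most $4\lambda$. The $O_p(1)$ remainder changes $T$ by $O_p(\sqrt{q+L+\lambda})$. This proves (4).

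In the two cases of the boundary, (4) gives an $\eta\in(0,1)$ such that, with probability tending to one, $T\le t-\eta L$ or $T\ge t+\eta L$, respectively. Since $L^2/t\to\infty$, equation (1) proves the claim for $p=\bar F_q(T)$.

For the $F$ distribution, the $p$-value at $T=w$ is the decreasing function $p(w)=\mathbb E\bar F_q(w\Xi)$, where $\Xi\sim\chi^2_\nu/\nu$. Chebyshev's inequality gives $\mathbb P(|\Xi-1|>1/L)\le4L^2/n=o(b)$. As $t/L=o(L)$,
$$p(t+\eta L)\le\bar F_q(t+\eta L/2)+o(b),\qquad p(t-\eta L)\ge\bar F_q(t-\eta L/2)-o(b).$$
Apply (1) and Corollary 1.4(a) to the deterministic values $W=t\pm\eta L/2$. For every $\eta\in(0,1)$, we obtain
$$p(t+\eta L)/b\to0,\qquad p(t-\eta L)/b\to\infty.\tag{5}$$
A second application of Corollary 1.4(a) completes the proof. ∎

### 2.1 Linear Models with Non-Gaussian Errors

Let $\boldsymbol y=\boldsymbol m+\sigma\boldsymbol\varepsilon\in\mathbb R^n$, where the errors are i.i.d. from a fixed law with mean zero and variance one. A *design* is a pair of subspaces $\mathcal V_0\subset\mathcal V_1$ with $\dim\mathcal V_1-\dim\mathcal V_0=q$ and $\nu=n-\dim\mathcal V_1\ge n/2$. We assume $\boldsymbol m\in\mathcal V_1$ and test $\boldsymbol m\in\mathcal V_0$ by the usual $F$-test. Let $P$ be the orthogonal projection onto $\mathcal V_1\cap\mathcal V_0^\perp$, and let $\lambda=\|P\boldsymbol m\|^2/\sigma^2$.

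This setting includes two-sided $t$-tests, linear regression, and ANOVA. No balance or leverage condition is imposed, so **R1** need not hold.

**Theorem 2.2.** *Fix $r\in[1,2]$ and a sequence $q\le n/2$. The following are equivalent.*

1. *Under $\mathcal H_0$, $\mathit{eJAB}_{01}\overset{P}{\to}\infty$ for every sequence of designs and every error law with $\mathbb E|\varepsilon_1|^{2r}<\infty$.*
2. *$q=O(L^r)$ if $r<2$, and $q=o(L^2)$ if $r=2$.*

*When these hold, $\mathit{eJAB}$ has the sharp boundary for all such designs and error laws.*

*Proof.* Assume statement 2. We first show that, for symmetric matrices $0\preceq A\preceq I$ with $\operatorname{tr}A\le q+L$,
$$\boldsymbol\varepsilon^\top A\boldsymbol\varepsilon=\operatorname{tr}A+o_p(L).\tag{6}$$
The off-diagonal part has variance at most $2\operatorname{tr}A=o(L^2)$. For $r=2$, the diagonal part $\sum_iA_{ii}(\varepsilon_i^2-1)$ also has variance $o(L^2)$.

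For $r<2$, fix $\eta>0$ and use truncation to write $\varepsilon_i^2-1=\xi_i+\xi_i'$. Here both terms are centered, $\xi_i$ is bounded, and $\mathbb E|\xi_i'|^r\le\eta$. The bounded terms contribute variance $o(L^2)$. The von Bahr–Esseen inequality [15] states that $\mathbb E|\sum Y_i|^r\le2\sum\mathbb E|Y_i|^r$ for independent centered variables and $1\le r\le2$. It gives
$$\mathbb E\Big|\sum_iA_{ii}\xi_i'\Big|^r\le2\eta\operatorname{tr}A\le C\eta L^r.$$
Letting $\eta\downarrow0$ proves (6).

Taking $A=P$ verifies the hypotheses of Lemma 2.1 for $\|P\boldsymbol y\|^2/\sigma^2$, with $Z=P\boldsymbol\varepsilon$. Taking $A$ to be $(q+L)/\nu$ times the residual projection gives $\hat\sigma^2/\sigma^2=1+o_p\{L/(q+L)\}$. Therefore $T=\|P\boldsymbol y\|^2/\hat\sigma^2$ satisfies (4). This proves the sharp boundary and statement 1.

Now assume statement 1. Gaussian errors and Corollary 1.4(b) force $q=o(L^2)$. Suppose that $r<2$ and that $q/L^r$ is unbounded. We can then choose $3\le n_1<n_2<\cdots$, with corresponding values $q_k$ and $L_k$, so that
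$$\frac{(4L_k)^r}{q_k}\le2^{-k},\qquad q_{k+1}\ge2^{k+1}n_k,\qquad L_k\sqrt{q_{k+1}}\le\frac{L_{k+1}}{k}.$$
Let $Y$ equal $4L_k$ with probability $1/q_k$ for each $k$, and zero otherwise. Then $\mathbb EY\le\mathbb EY^r\le1$. Take $\varepsilon_i=\pm\{(1+Y_i)/(1+\mathbb EY)\}^{1/2}$ with independent fair signs, so that $\mathbb E|\varepsilon_1|^{2r}<\infty$. Let $\mathcal V_0=\{0\}$, and let $\mathcal V_1$ be spanned by the first $q$ coordinate vectors. Under $\mathcal H_0$,
$$T=\frac{\sum_{i\le q}(1+Y_i)}{\nu^{-1}\sum_{i>q}(1+Y_i)}.$$

At $n=n_k$, the probability that some $Y_i$ exceeds $4L_k$ is at most $2^{-k}$. Put $a_k=1+\mathbb E[Y\mathbf 1\{Y\le4L_k\}]\in[1,2]$. Let $N\sim\operatorname{Bin}(q,1/q)$ count the indices $i\le q$ with $Y_i=4L_k$. The denominator of $T$ is $a_k+O_p(L/\sqrt n)$, and the numerator is
$$qa_{k-1}+O_p(L_{k-1}\sqrt q)+4LN=qa_k+4L(N-1)+o_p(L).$$
Hence $T=q+4L(N-1)/a_k+o_p(L)$. Since $t<q+L$,
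$$\liminf_k\mathbb P(T\ge t+L/2)\ge\lim_k\mathbb P(N\ge2)=1-2/e>0.$$
By (5) and Corollary 1.4(a), this contradicts statement 1. ∎

### 2.2 Rank Tests

Consider $q+1$ independent random samples of arbitrary sizes $n_j\ge1$, totaling $n$. Their continuous distribution functions $F^{(j)}$ may depend on $n$. With $\bar R_j$ the mean rank in sample $j$, set
$$Y_j=\sqrt{\frac{12n_j}{n(n+1)}}\Big(\bar R_j-\frac{n+1}2\Big),\qquad\lambda=\|\mathbb EY\|^2,\qquad\delta=\max_{j,l}\|F^{(j)}-F^{(l)}\|_\infty.$$
The Kruskal–Wallis $p$-value is $\bar F_q(\|Y\|^2)$. The case $q=1$ is the Mann–Whitney test.

**Theorem 2.3.** *If $q=o(L^2)$ and $q\delta=O(1)$, then $\mathit{eJAB}$ has the sharp boundary. The second condition is automatic under $\mathcal H_0$ and whenever $q$ is bounded.*

*Proof.* Transform each observation $X_i$ by its own distribution function to obtain i.i.d. uniform variables $U_i$. Let $Z$ be the vector $Y$ computed from the $U_i$. The null moments of rank sums give $\mathbb EZ=0$ and $\operatorname{Cov}Z=I-vv^\top$, where $v_j=\sqrt{n_j/n}$. In particular, $\mathbb E\|Z\|^2=q$. With $k=q+1$, Kruskal's formula [16] is
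$$\operatorname{Var}\|Z\|^2=2q-\frac{2\{3k^2-6k+n(2k^2-6k+1)\}}{5n(n+1)}-\frac65\sum_j\frac1{n_j}\le2q.$$
Thus $\|Z\|^2=q+o_p(L)$.

Put $I_{il}=\mathbf 1\{X_l<X_i\}-\mathbf 1\{U_l<U_i\}$. Then
$$Y_j-Z_j=\sqrt{\frac{12}{n_jn(n+1)}}\sum I_{il},$$
where $i$ ranges over sample $j$ and $l$ over the other samples. Almost surely, $I_{il}\ne0$ implies $|U_i-U_l|\le\delta$, so $\mathbb EI_{il}^2\le2\delta$. The sum has at most $n_jn$ terms, and each shares an index with at most $n$ terms. Hence $\operatorname{Var}(Y_j-Z_j)\le24\delta$, and
$$\mathbb E\|Y-\mathbb EY-Z\|^2\le24(q+1)\delta=O(1).$$
Lemma 2.1 now applies with $\mu=\mathbb EY$. ∎

## 3 Type I Errors under Continued Sampling

We now follow $\mathit{eJAB}$ along one i.i.d. sequence $X_1,X_2,\dots$. Under $\mathcal H_0$, let $\psi_1(X_1),\psi_2(X_1),\dots$ be centered and orthonormal, with $\mathbb E|\psi_j(X_1)|^3\le Cj^\beta$ for some $\beta\ge0$. Consider the score tests
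$$T_n=\frac1n\sum_{j\le q_n}\Big\{\sum_{i\le n}\psi_j(X_i)\Big\}^2,\qquad p=\bar F_{q_n}(T_n).$$
Examples are the Wald test for Gaussian means with identity covariance, Neyman's smooth test, and Pearson's test of uniformity with successively bisected cells (the Haar system).

**Theorem 3.1.** *Let $q_n=o(\ln^2n)$ be nondecreasing, and set*
$$\mathcal S=\sum_{n\ge2}\frac{\ln n}{n\sqrt{q_n}}\exp\Big\{-\frac{\ln^2n}{16q_n}\Big\}.$$
*Under $\mathcal H_0$, $\mathit{eJAB}_{01}\to\infty$ in probability. Moreover, almost surely,*
$$\lim_n\mathit{eJAB}_{01}=\infty\quad\text{if }\mathcal S<\infty,\qquad\qquad\liminf_n\mathit{eJAB}_{01}=0\quad\text{if }\mathcal S=\infty.$$
*Under any law for which some $\psi_j(X_1)$ with $j\le\lim q_n$ has a finite nonzero mean, $\mathit{eJAB}_{01}\to0$ almost surely.*

If $q_n=\lfloor c\ln^2n/\ln\ln n\rfloor$ for large $n$, then $\mathcal S$ converges together with $\int^\infty s^{-1/(16c)}\sqrt{\ln s}\,ds$. Almost-sure consistency therefore holds exactly when $c<1/16$.

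The proof uses the following coupling, established in Appendix B.

**Lemma 3.2.** *Under $\mathcal H_0$, on an enlarged probability space, there are independent Brownian motions $B_j$ such that $V_n=n^{-1}\sum_{j\le q_n}B_j(n)^2$ satisfies $\sqrt{T_n}-\sqrt{V_n}=O(1/L)$ almost surely.*

*Proof of Theorem 3.1.* Under the stated alternative, the strong law gives $\liminf T_n/n>0$, and (1) proves the last claim. Assume $\mathcal H_0$ from here on.

**Step 1: Reduction to Gaussian blocks.** For real $K$, put $t_K=t(1+K/L)$. By (1), $\mathit{eJAB}_{01}\le e^{-K/2}$ if and only if $T_n\ge t_K$. We have $\sqrt{t_{K+1}}-\sqrt{t_K}\sim\sqrt t/(2L)$ and $t\to\infty$. Lemma 3.2 therefore shows that, almost surely for large $n$,
$$T_n\ge t_{K+1}\Rightarrow V_n\ge t_K,\qquad V_n\ge t_{K+1}\Rightarrow T_n\ge t_K.\tag{7}$$
Since $V_n\sim\chi^2_{q_n}$, convergence in probability follows from (7) and Corollary 1.4(b).

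Define
$$z_n=\frac{L}{\sqrt{8q_n}},\qquad D_k=q_{\lceil e^k\rceil},\qquad\zeta_k=\frac{k}{\sqrt{8D_k}},\qquad\phi(z)=ze^{-z^2/2}.$$
Both $z_n$ and $\zeta_k$ tend to infinity, and $\mathcal S=\sqrt8\sum\phi(z_n)/n$. On the block $J_k=\{n:k\le\ln n<k+1\}$,
$$D_k\le q_n\le D_{k+1},\qquad\frac{k}{k+1}\zeta_{k+1}\le z_n\le\frac{k+1}{k}\zeta_k.$$
Multiplying $z$ by $1+O(1/k)$ changes $\phi(z)$ by a bounded factor if $z^2\le k$. If $z^2>k$, both values are $O(e^{-k/4})$. As $\phi$ decreases on $[1,\infty)$ and $\sum_{n\in J_k}1/n\to1$,
$$\mathcal S<\infty\iff\sum_k\phi(\zeta_k)<\infty.$$

The processes $U_j(s)=e^{-s/2}B_j(e^s)$ are independent stationary Ornstein–Uhlenbeck processes with correlation $e^{-|s-s'|/2}$. Put $M_j(s)=\sum_{i\le j}\{U_i(s)^2-1\}$, so that $V_n-q_n=M_{q_n}(\ln n)$.

**Step 2: A maximal inequality in time and dimension.** We claim that, for $2\le v\le D^{1/6}$ and $u=v\sqrt{2D}$,
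$$\mathbb P\Big\{\max_{j\le D}\max_{0\le s\le1}M_j(s)\ge u\Big\}\le C\phi(v).\tag{8}$$
We use the first-passage argument of Lévy's inequality twice. Let $c_0=\inf_j\bar F_j(j)$, which is positive by Lemma 1.2.

Condition on the first index $j\le D$ with $\max_sM_j(s)\ge u$, and on $U_1,\dots,U_j$. At the earliest maximizer, $M_D-M_j\ge0$ with conditional probability at least $c_0$. The left side of (8) is therefore at most $c_0^{-1}\mathbb P(\tau\le1)$, where $\tau=\inf\{s\ge0:M_D(s)\ge u\}$.

Divide $[0,1]$ into $\lceil v^2\rceil$ equal intervals. On $\{\tau\le1\}$, let $s'$ be the first grid point with $s'\ge\tau$. For $U=(U_1,\dots,U_D)$, the strong Markov property gives
$$U(s')=\sqrt\theta\,U(\tau)+\sqrt{1-\theta}\,Z,\qquad\theta=e^{-(s'-\tau)}\ge1-v^{-2},$$
with $Z$ standard Gaussian and independent of the past. By symmetry, the event $\{\|Z\|^2\ge D,\ Z^\top U(\tau)\ge0\}$ has conditional probability at least $c_0/2$. On this event, $M_D(s')\ge\theta u$. A union bound over the grid and Lemma 1.2(3) give
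$$\mathbb P(\tau\le1)\le Cv^2\,\bar F_D\{D+(v-1/v)\sqrt{2D}\}\le C\phi(v).$$

**Step 3: The convergent case.** Fix $K>0$. Constants may now depend on $K$. For large $k$, let
$$D=\max\{D_k,\lceil k^2/(32\ln k)\rceil\},\qquad\zeta=k/\sqrt{8D}.$$
Then $\zeta\to\infty$, $\zeta^2\le4\ln k$, and $\phi(\zeta)\le\phi(\zeta_k)+O(k^{-3/2})$. For $n\in J_{k-1}$, we have $q_n\le D$, and (2) gives
$$t_{-K}-q_n\ge\frac{k-1}2-K\Big(1+\frac D{k-1}\Big)\ge\Big(\zeta-\frac C\zeta\Big)\sqrt{2D}.$$
By stationarity and (8), the probability that $V_n\ge t_{-K}$ for some $n\in J_{k-1}$ is at most $C\phi(\zeta)$. These bounds are summable in $k$. The Borel–Cantelli lemma and (7), applied for every positive integer $K$, show that $\mathit{eJAB}_{01}\to\infty$ almost surely.

**Step 4: The divergent case.** Fix $K>0$, and retain only those large $k$ for which $\zeta_k^2\le4\ln k$. The omitted values of $\phi(\zeta_k)$ are summable. For a retained $k$ and $n\in J_k$, we have $q_n\ge k^2/(32\ln k)$, and (2) gives
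$$\frac{t_K-q_n}{\sqrt{2q_n}}\le z_n+\frac{4z_n^3}{3L}+\frac{2Kz_n}{L}+\frac{K}{4z_n}\le z_n+\frac C{z_n}\le\zeta_k+\frac{C'}{\zeta_k}=:v_k.$$
The last step uses that $z+C/z$ increases for large $z$.

In each retained block, select $m_k=\lceil\zeta_k^2\rceil$ integers whose logarithms lie in $[k,k+1/2]$ and are at least $1/(4m_k)$ apart. For a selected $n\in J_k$, let
$$A_n=\{V_n\ge q_n+v_k\sqrt{2q_n}\}\subset\{V_n\ge t_K\},\qquad\pi_n=\mathbb P(A_n)=e^{-\ell_n}.$$
Lemma 1.2(3) gives $\pi_n\asymp\zeta_k^{-1}e^{-\zeta_k^2/2}$. Therefore $\sum\pi_n=\infty$, and $\ell_n\ge m_k/3$ for large $k$.

To control the dependence, we use Gaussian hypercontractivity [17; 18, Chapter 11]. For jointly Gaussian standard vectors $U,U'$ of any common dimension with cross-covariance $\rho I$, $0\le\rho\le1$, it gives
$$\mathbb P(U\in E,\,U'\in E')\le\{\mathbb P(U\in E)\,\mathbb P(U'\in E')\}^{1/(1+\rho)}$$
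for all Borel sets $E,E'$. Take selected indices $n\ne n'$ with $\pi_{n'}\le\pi_n$, and put $\Delta=|\ln n-\ln n'|$. Applying the inequality in dimension $\max(q_n,q_{n'})$ with $\rho=e^{-\Delta/2}$ yields
$$\mathbb P(A_n\cap A_{n'})\le\pi_n\,\pi_{n'}^{(1-\rho)/(1+\rho)}=\pi_n\exp\{-\ell_{n'}\tanh(\Delta/4)\}.\tag{9}$$
If $2\rho\ell_{n'}\le1$, this is at most $e\pi_n\pi_{n'}$. For fixed $n\in J_k$, we sum (9) over the remaining $n'$ in two groups.

- Within $J_k$, the $l$th selected neighbor on either side has $l/(4m_k)\le\Delta\le1/2$. These indices contribute at most $2\pi_n\sum_{l\ge1}e^{-cl}\le C\pi_n$.
- For $n'\in J_{k'}$ with $k'\ne k$, we have $\Delta\ge|k-k'|/2$. Also $\ell_{n'}\ge\max(m_{k'}/3,\,e^{\Delta/2}/2)\ge c(m_{k'}+|k-k'|)$. These indices contribute at most $\pi_n\sum_{k'}m_{k'}e^{-c(m_{k'}+|k-k'|)}\le C\pi_n$.

With sums over selected indices and $\Sigma_N=\sum_{n\le N}\pi_n$, we obtain
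$$\sum_{n,n'\le N}\mathbb P(A_n\cap A_{n'})\le e\Sigma_N^2+C\Sigma_N.$$
Since $\Sigma_N\to\infty$, the Kochen–Stone lemma [19] gives
$$\mathbb P(A_n\text{ infinitely often})\ge\limsup_N\frac{\Sigma_N^2}{\sum_{n,n'\le N}\mathbb P(A_n\cap A_{n'})}\ge\frac1e.$$
By (7), the event $\{T_n\ge t_{K-1}\text{ infinitely often}\}$ has positive probability. It is invariant under finite permutations of the $X_i$, so it has probability one by the Hewitt–Savage zero–one law. Letting $K\to\infty$ through the integers gives $\liminf\mathit{eJAB}_{01}=0$ almost surely. ∎

## 4 Conclusions

The quantity $G$ decides the consistency of $\mathit{eJAB}$ for every test and every growth rate of the dimension. Under the null, the exact ranges are as follows.

| Setting | Necessary and sufficient condition |
|---|---|
| Any test satisfying **R1**, in probability | $q=o(\ln^2n)$ |
| $F$-tests over all designs and errors with $2r$ moments, $1\le r<2$, in probability | $q=O(\ln^rn)$ |
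| Nested score tests with $q=o(\ln^2n)$, almost surely | $\mathcal S<\infty$ |

The dimension matters at ordinary sample sizes. For an exactly uniform $p$-value, $\mathit{eJAB}$ favors the alternative with probability $\bar F_q(t)$. At $n=1{,}500$, this is about $.07$ for $q=4$ and $.33$ for $q=49$. Replacing $n$ by $n^*$ extends the consistency theorem of [1] to all dimensions.

Theorem 1.3 applies to every test considered in [1]. We have translated it into a noncentrality boundary only for the tests in Section 2, and those translations leave out the critical case $\lambda/d\to1$. Theorem 3.1 does not treat estimated nuisance parameters.

## Appendix A: Proof of Lemma 1.2

Substituting $we^{u}$ and $we^{-u}$ in the two tail integrals gives
$$\frac{\bar F_q(w)}{wf_q(w)}=\int_0^\infty\exp\Big\{-\frac{w-q}2u-\frac w2(e^u-1-u)\Big\}du,$$
$$\frac{F_q(w)}{wf_q(w)}=\int_0^\infty\exp\Big\{-\frac{q-w}2u-\frac w2(e^{-u}-1+u)\Big\}du.$$
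We use the first formula for $w\ge q$ and the second for $w\le q$. Write $h=h(w)$, and note that $h\ge1$ and $w\le h^2$. On $0\le u\le1/h$, the relevant exponent is at least $-1$. Each integral is thus at least $1/(eh)$.

Each integral is also at most $2/|w-q|$. The first exponent is at most $-qu^2/4$. The second increases with $w$, so it is at most
$$-\frac q2(e^{-u}-1+u)\le-\frac q6\min(u,u^2).$$
Each integral is therefore at most $C/\sqrt q$ as well, and hence is comparable to $1/h$.

Taking $w=q$ gives $F_q(q)\asymp\bar F_q(q)\asymp1$ and $qf_q(q)\asymp\sqrt q$. Part 1 follows, because $F_q\asymp1$ on $[q,\infty)$ and $\bar F_q\asymp1$ on $(0,q]$. Part 2 follows from
$$wf_q(w)=qf_q(q)\,(w/q)^{q/2}e^{-(w-q)/2}.$$
For part 3, put $w=q+v\sqrt{2q}$ and use $\{w-q-q\ln(w/q)\}/2=v^2/2+O(v^3/\sqrt q)$. ∎

## Appendix B: Proof of Lemma 3.2

We use Yurinskii's coupling in the following form [20, Chapter 10, Theorem 10]. Let $S$ be a sum of independent centered vectors $\xi_i\in\mathbb R^k$ with finite third moments, let $\delta>0$, and put $\Theta=k\delta^{-3}\sum\mathbb E\|\xi_i\|^3$. On an enlarged space, there is a centered Gaussian vector $Z$ with the covariance of $S$ such that
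$$\mathbb P(\|S-Z\|>3\delta)\le C\,\Theta\,(1+|\ln\Theta|/k),$$
where $C$ is absolute.

Let $S^{(k)}(n)$ be the vector of the first $k$ score sums at time $n$. With $\gamma=\beta+3/2$, the norm of each summand has third moment $O(k^\gamma)$. Fix an integer $m\ge2\gamma+16$, and put $N_k=k^m$.

Independently for each $k$, couple $S^{(k)}(N_{k+1})-S^{(k)}(N_k)$ to a Gaussian vector, using $\delta_k=k^{(m+\gamma+2)/3}$. Then $\Theta=O(k^{-2})$, so almost surely the error is at most $3\delta_k$ for all large $k$. The Gaussian vectors are independent, with covariances $(N_{k+1}-N_k)I_k$. They can therefore be realized as the corresponding increments of independent Brownian motions $B_j$. Write $B^{(k)}=(B_1,\dots,B_k)$.

For large $k$ and $N_k\le n<N_{k+1}$, we have $q_n\le j_k:=\lceil\ln^3k\rceil<k$. We split $S^{(j_k)}(n)-B^{(j_k)}(n)$ into three time ranges.

1. *Up to $N_{j_k}$.* Both $S^{(j)}(N_j)$ and $B^{(j)}(N_j)$ have mean squared norm $j^{m+1}$. By Borel–Cantelli, both are almost surely $O(j^m)$. This range contributes $O(\ln^{3m}k)$.

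2. *From $N_{j_k}$ to $N_k$.* All $j_k$ coordinates are coupled in these blocks. They contribute $O(k\delta_k)=O(k^{m/2-1})$, by the choice of $m$.

3. *From $N_k$ to $n$.* Apply the Doob and Marcinkiewicz–Zygmund inequalities coordinatewise. For either process, the largest norm of an increment from $N_k$ within this block has third moment $O(j_k^\gamma k^{3(m-1)/2})$. It exceeds $k^{m/2}/\ln k$ with probability $O(j_k^\gamma k^{-3/2}\ln^3k)$, which is summable.

Almost surely, the total is $O(k^{m/2}/\ln k)=O(\sqrt n/L)$. Restricting to the first $q_n$ coordinates, dividing by $\sqrt n$, and applying the triangle inequality proves the lemma. ∎
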